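Claude

*Autonomous unpublished manuscript*

Article

# Why Does Robustness Break Even? A Short Duality-Free Proof of the Critical Budget in Continuous Robust Capacity Planning

**Abstract**

Karbassi Yazdi, Durán and Derpich showed that the continuous relaxation of their compact robust truck-capacity model moves from low to high protection at the uncertainty budget $\Gamma^*=\sum_t k_t/\kappa_t$. Here $k_t$ and $\kappa_t$ are the marginal cost and benefit of protection in month $t$. Their proof dualises the adversary's problem, solves a family of monthly subproblems, and differentiates the resulting value function. This note replaces that argument with two direct comparisons. Below $\Gamma^*$, it pays to withdraw capacity from the least exposed months. Above $\Gamma^*$, it pays to add capacity to the most exposed months. The proof assumes that $0<k_t<\kappa_t$ and that the minimum reserve is below worst-case demand, but does not need the original plateau condition. It recovers the whole published theorem when the lower plateau level $\lambda_{lo}$ is non-negative, which the original proof assumes implicitly. When $\lambda_{lo}<0$, the published high-protection bound is shown to fail, and the same proof gives a corrected bound.

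**Keywords:** robust optimization; budgeted uncertainty; capacity planning; break-even budget; elementary proof

**MSC:** 90C17; 90C47; 90B06

## 1. Introduction

A carrier that contracts trucks in advance pays for protective capacity in every month, but benefits from it only when demand is high. In a budgeted robust model, the number of such months is limited by a parameter $\Gamma$. The main theorem of Karbassi Yazdi et al. [1, Proposition 1] identifies the value $\Gamma^*$ at which protection starts to pay in the continuous relaxation of their model.

For identical months, the authors motivate this value by adding one tonne of capacity to every month and comparing cost with benefit. For heterogeneous months, they turn to a parametric dual analysis. This leaves two questions:

**RQ1:** Can a direct comparison of cost and benefit prove the theorem for heterogeneous months?

**RQ2:** Which hypotheses does the theorem need?

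This note makes one contribution to each.

First, an elementary proof is given (RQ1). Each month is described by its *exposure*, the extra cost it incurs if demand is high. Removing one unit of exposure in month $t$ costs $p_t=k_t/\kappa_t$. By hypothesis each $p_t$ lies strictly between 0 and 1, and by definition their sum is $\Gamma^*$. The theorem follows from these two facts by moving either the smallest or the largest exposures.

Second, the hypotheses are clarified (RQ2). The plateau condition of [1] can be dropped. The high-protection conclusions, as printed, need the sign condition $\lambda_{lo}\ge0$, which is implicit in the original proof and holds in its calibration.

Section 2 discusses earlier work. Section 3 states the model and the theorem, Section 4 compares the statement with the published one, and Section 5 concludes. The complete proof is in Appendix A.

## 2. Literature Review

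### 2.1. Budgeted Uncertainty

Bertsimas and Sim [2] introduced the uncertainty budget. They describe the worst case both as a sum of the largest deviations and through a dual linear programme. Ogryczak and Tamir [3] give a corresponding minimisation formula for the sum of the $k$ largest of several functions. Ardestani-Jaafari and Delage [4] study robust sums of piecewise-linear functions in inventory problems, including conditions under which tractable approximations are exact. The proof in [1] starts from the dual description, whereas the present proof uses only the sorted sum.

### 2.2. Protection of Several Targets

Moving a group of tied values together is a familiar device. In security games, Kiekintveld et al. [5] lower the attacker's payoff simultaneously on all of the most attractive targets. Wu and Amin [6] consider an attacker who strikes one facility, and describe the equilibria through ratios of defence cost to loss. These ratios play the role of $p_t$. Neither idea is claimed as new here. The contribution is their use at both ends of the ranking to prove the theorem of [1].

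### 2.3. Comparison of Proofs

The proof in [1] is the only earlier proof of the theorem known to the author. Table 1 compares the two arguments.

**Table 1.** Ingredients of the two proofs.

| Ingredient | [1], Appendix C | This note |
|---|---|---|
| Affine form of the monthly costs | ✓ | ✓ |
| Linear-programming duality | ✓ | – |
| Convexity of a partial minimum | ✓ | – |
| Monthly subproblems solved for every dual price | ✓ | – |
| Piecewise derivative of the value function | ✓ | – |
| Recovery of optimal plans from optimal dual prices | ✓ | – |
| Plateau condition | ✓ | – |
| Sorting exposures and moving the extreme ones | – | ✓ |

Note: ✓ = used; – = not used.

## 3. Methodology

### 3.1. Modelling Assumptions and Notation

There are $T$ months, and the budget is a real number $\Gamma\in[0,T]$. Month $t$ has nominal demand $\bar d_t\ge0$ and worst-case demand $U_t=\bar d_t+\hat d_t$. A plan chooses real capacities $C_t\ge L_t=(1+r)\bar d_t$, where $r\ge0$ is the reserve.

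A trip costs $c_{fix}$ and provides $\pi_t>0$ tonnes of capacity. The unit costs of service, shortage and idle capacity are $a_t$, $b$ and $h$. With $x^+=\max\{x,0\}$, the monthly recourse cost is

$$f_t(d,C)=a_t\min\{d,C\}+b(d-C)^++h(C-d)^+. \tag{1}$$

### 3.2. The Γ-Robust Capacity Model

The exposure of month $t$ is $y_t=f_t(U_t,C_t)-f_t(\bar d_t,C_t)$. The adversary adds the cost

$$W(y)=\max\Big\{\sum_t z_ty_t:\ 0\le z_t\le1,\ \sum_t z_t\le\Gamma\Big\}, \tag{2}$$

and the planner solves

$$\min_{C\ge L}\ \sum_t\Big[\frac{c_{fix}}{\pi_t}C_t+f_t(\bar d_t,C_t)\Big]+W(y). \tag{3}$$

This is the continuous relaxation of the robust counterpart M1 in [1], with the adversary's problem left in its original form [1, Equation (18)]. For readers who start from the compact linear programme [1, Equation (20)], Appendix B checks that the optimal plans are the same.

### 3.3. Break-Even Robustness Budget

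Following [1], put

$$k_t=\frac{c_{fix}}{\pi_t}+h,\qquad \kappa_t=b+h-a_t,\qquad \Gamma^*=\sum_t\frac{k_t}{\kappa_t}.$$

The exposures at full protection and at the minimum reserve will turn out to be

$$\ell_t=(a_t-h)\hat d_t\qquad\text{and}\qquad u_t=b\hat d_t-\kappa_t r\bar d_t.$$

Let $\lambda_{lo}=\max_t\ell_t$ and $\lambda_{hi}=\min_t u_t$. Finally, with $A_t=bU_t-(a_t-h)\bar d_t$, define

$$\widetilde C_t(\lambda)=\min\Big\{U_t,\ \max\Big\{L_t,\ \frac{A_t-\lambda}{\kappa_t}\Big\}\Big\}.$$

This function is written $C_t(\lambda)$ in [1].

**Proposition 1 (Break-even budget).** *Assume that, in every month, (i) $0<k_t<\kappa_t$ and (ii) $r\bar d_t<\hat d_t$. Then Problem (3) has an optimal plan, and the following hold.*

*(a) For $\Gamma<\Gamma^*$, each optimal plan has $C_t\le\widetilde C_t(\lambda_{hi})$ in every month.*

*(b) For $\Gamma>\Gamma^*$, each optimal plan has $C_t\ge\widetilde C_t(\lambda_{lo}^+)$ in every month, where $\lambda_{lo}^+=\max\{\lambda_{lo},0\}$.*

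*(c) For identical months, $\widetilde C_t(\lambda_{hi})=L$ and $\widetilde C_t(\lambda_{lo})=U$, and the constant plan $L$ is the only optimal plan when $\Gamma<\Gamma^*$. If also $\lambda_{lo}\ge0$, the constant plan $U$ is the only optimal plan when $\Gamma>\Gamma^*$, and all constant plans in $[L,U]$ are optimal when $\Gamma=\Gamma^*$.*

The proof is given in Appendix A.

## 4. Results and Discussion

### 4.1. Recovery of the Published Theorem

The published theorem assumes (i), (ii) and the plateau condition (iii) $\lambda_{lo}<\lambda_{hi}$. It states (b) with $\lambda_{lo}$ in place of $\lambda_{lo}^+$, and states (c) without a sign condition.

Its proof, however, begins by taking all exposures to be non-negative, which implies $\lambda_{lo}\ge0$. Whenever $\lambda_{lo}\ge0$, that is, whenever $a_t\ge h$ in at least one month, Proposition 1 gives every published conclusion without using (iii). This includes the calibration in [1], where $a_t\approx20$ and $h=12$.

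### 4.2. Necessity of the Sign Condition

In the remaining case, the printed conclusions that differ from Proposition 1 are false.

**Remark 1.** *If (i)–(iii) hold and $\lambda_{lo}<0$, then, for every $\Gamma$, each optimal plan has $C_t<\widetilde C_t(\lambda_{lo})$ in every month. In particular, full protection is never optimal.*

The proof is at the end of Appendix A. For an example, take

$$T=\pi=c_{fix}=a=1,\qquad h=2,\qquad b=5,\qquad r=0,\qquad \bar d=\hat d=6.$$

Then $\Gamma^*=1/2$, $\lambda_{lo}=-6$ and $\lambda_{hi}=30$. At $\Gamma=1$, the objective on $[6,12]$ is $3C-6+(66-6C)^+$. Its minimiser is $11=\widetilde C(0)$, which is less than $U=12$.

### 4.3. Fractional Budgets

Proposition 1 holds for every real $\Gamma\in[0,T]$. For integer $\Gamma$, Problem (3) also equals the min–max problem over demands $\bar d_t+z_t\hat d_t$ [1, Equation (16)], with continuous capacities. This is because the cost is convex in $z$ and the polytope in (2) has 0–1 vertices.

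For fractional $\Gamma$ the two models can differ, as noted in [1]. Both the original proof and the present one concern (3), and this reading is necessary. Take $T=\pi=c_{fix}=a=h=1$, $b=\bar d=\hat d=4$, $r=0$ and $\Gamma=3/4>\Gamma^*=1/2$. The min–max objective is then $2C+4(7-C)^+$, which is minimised at $7<U=8$.

## 5. Conclusions and Limitations

Under (i) and (ii), the break-even theorem follows from comparing two numbers: the price of moving a group of extreme exposures, and the part of the budget that the adversary spends on that group. The comparison needs neither duality nor the plateau condition, and it shows where the sign of $\lambda_{lo}$ matters.

Like the original theorem, the result concerns continuous capacities. Integer trip counts and the joint demand–capacity extension of [1] are not treated.

## Appendix A. Proofs of Proposition 1 and Remark 1

**Proof of Proposition 1.** Put $p_t=k_t/\kappa_t$ and $p(S)=\sum_{t\in S}p_t$. Then $0<p_t<1$ and $\sum_tp_t=\Gamma^*$.

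*Step 1 (exposures as variables).* Equation (1) can be written as

$$f_t(d,C)=hC+(a_t-h)d+\kappa_t(d-C)^+.$$

For $C_t\ge L_t\ge\bar d_t$, the bracket in (3) is therefore $k_tC_t$ plus a constant, and $y_t=\ell_t+\kappa_t(U_t-C_t)^+$. Capacity above $U_t$ adds cost without changing the exposure. Since $L_t<U_t$ by (ii), only $C_t\in[L_t,U_t]$ can be optimal.

On this interval, $y_t=A_t-\kappa_tC_t$ ranges over $[\ell_t,u_t]$, and $C_t=\widetilde C_t(y_t)$. Up to a constant, Problem (3) becomes

$$\text{minimise}\quad G(y)=W(y)-\sum_tp_ty_t\quad\text{subject to}\quad \ell_t\le y_t\le u_t. \tag{A1}$$

A minimiser exists by compactness. As $\widetilde C_t$ is non-increasing, it suffices to show that every minimiser has $\min_ty_t\ge\lambda_{hi}$ in (a), and $\max_ty_t\le\lambda_{lo}^+$ in (b).

The adversary in (2) spends the budget on the largest positive exposures first. Hence, with $y_{(1)}\ge\dots\ge y_{(T)}$,

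$$W(y)=\sum_jw_j\,y_{(j)}^+,\qquad w_j=\min\{1,(\Gamma-j+1)^+\}. \tag{A2}$$

The first $s$ weights sum to $\min\{s,\Gamma\}$, and the last $s$ weights sum to $(\Gamma-T+s)^+$.

*Step 2 (small budget).* Let $\Gamma<\Gamma^*$, and let $y$ be feasible with $\min_ty_t<\lambda_{hi}$. Let $S$ be the set of months attaining this minimum, and put $s=|S|$. Raise their exposures by an $\varepsilon>0$ so small that they stay below $\lambda_{hi}$ and below all other exposures. The new point is feasible, and by (A2) the change in $G$ is at most

$$\varepsilon\big[(\Gamma-T+s)^+-p(S)\big].$$

This is negative, because $p(S)>0$ and $p(S)\ge\Gamma^*-(T-s)>\Gamma-T+s$. So $y$ is not optimal, which proves (a).

*Step 3 (large budget).* Let $\Gamma>\Gamma^*$, and let $y$ be feasible with $\max_ty_t>\lambda_{lo}^+$. Let $S$ be the set of months attaining this maximum, and put $s=|S|$. Lower their exposures by an $\varepsilon>0$ so small that they stay above $\lambda_{lo}^+$ and above all other exposures. The new point is feasible and the moved exposures stay positive, so by (A2) the change in $G$ is

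$$\varepsilon\big[p(S)-\min\{s,\Gamma\}\big].$$

This is negative, because $p(S)<s$ and $p(S)\le\Gamma^*<\Gamma$. So $y$ is not optimal, which proves (b).

*Step 4 (identical months).* Here $\lambda_{hi}=u$ and $\lambda_{lo}=\ell$ are the exposures at $L$ and $U$, so the claims for $\Gamma\ne\Gamma^*$ follow from (a) and (b). If $\Gamma=\Gamma^*$, then $z=p$ is feasible in (2), so $G\ge0$. When $\lambda_{lo}\ge0$, a constant plan in $[L,U]$ has a common exposure $v\ge0$. It gives $G=\Gamma v-\Gamma^*v=0$ and is therefore optimal. □

**Proof of Remark 1.** Suppose that $y$ is feasible in (A1) and $y_t\le\lambda_{lo}$ for some $t$. Then $y_t<0$, and $y_t<u_t$ by (iii). Raising $y_t$ slightly leaves $W$ unchanged and lowers $G$. Hence every minimiser has $y_t>\lambda_{lo}$ for all $t$. Both $y_t$ and $\lambda_{lo}$ lie in $[\ell_t,u_t]$, where $\widetilde C_t$ is strictly decreasing, so $C_t<\widetilde C_t(\lambda_{lo})$. □

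## Appendix B. Agreement with the Compact Formulation

This appendix records the standard identification [2,3] of (3) with the relaxed programme [1, Equation (20)]. That programme minimises

$$\sum_t\Big(\frac{c_{fix}}{\pi_t}C_t+g_t^0+\mu_t\Big)+\Gamma\lambda$$

subject to $C\ge L$, $\lambda\ge0$, $\mu_t\ge(g_t^1-g_t^0-\lambda)^+$, $g_t^0\ge f_t(\bar d_t,C_t)$ and $g_t^1\ge f_t(U_t,C_t)$. In [1], each of the last two constraints is written as two linear inequalities. This is equivalent because $\kappa_t>0$ makes $f_t$ the maximum of its two affine pieces.

Fix $C$. The least value of $g_t^0+\mu_t$ over $\mu_t$ is $\max\{g_t^0,g_t^1-\lambda\}$. It is non-decreasing in $g_t^0$ and $g_t^1$, so both may be set to their lower bounds. It remains to check that

$$\min_{\lambda\ge0}\Big\{\Gamma\lambda+\sum_t(y_t-\lambda)^+\Big\}=W(y).$$

For every $\lambda\ge0$ and every $j$, one has $w_j\lambda+(y_{(j)}-\lambda)^+\ge w_jy_{(j)}^+$. Equality holds for all $j$ at $\lambda=y_{(m)}^+$, where $m=\max\{1,\lceil\Gamma\rceil\}$. Summing over $j$ and using (A2) gives the identity.
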